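\documentclass[a4paper]{article}
\usepackage{amssymb,amsthm,amsmath,amsfonts}
\usepackage{enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}

\title{Spurious Eigenvalues on Delaunay Meshes\\
and the Limits of Mesh-independent Preconditioning\\
for Edge Element Saddle-point Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The analysis of the Xiang--Zhang--Zou preconditioner for the time-harmonic Maxwell equations depends on the mesh through a discrete Friedrichs constant $\bar\alpha$. We study how far its conclusions extend beyond shape-regular meshes, for tetrahedral edge elements of the first kind and of any fixed order. If the elements $T$ have diameter $O(h)$ and boundedly many meet each ball of radius $h$, then $\bar\alpha\ge c\min\{1,h^{-5}\min|T|\}$. This is sharp already for a Delaunay mesh of the cube obtained by moving two points of a Cartesian grid. By moving $2J$ points we add any $J$ prescribed positive numbers to the limit of the discrete Maxwell spectrum, although all triangles remain well shaped and smooth fields are interpolated with optimal order. On such meshes the saddle-point matrix can be singular at any prescribed positive non-resonant wave number. With a slowly growing number of moved points, the preconditioned eigenvalues can fill the whole interval known to contain them, and the worst-case iteration counts can be unbounded for every wave number. Sufficiently small random perturbations of the interior grid points make a positive fraction of the eigenvalues spurious, with high probability.
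\end{abstract}

{\bf AMS subject classifications}: 65F10, 65N25, 65N30, 65N50

\section{Introduction}
This work is concerned with the saddle-point system
\begin{equation}\label{eq:K}
\mathcal K\begin{pmatrix}u\\ p\end{pmatrix}\equiv
\begin{pmatrix}A-k^2M&B^T\\ B&0\end{pmatrix}\begin{pmatrix}u\\ p\end{pmatrix}=b,
\qquad u\in\mathbb R^n,\quad p\in\mathbb R^m,
\end{equation}
which discretizes the time-harmonic Maxwell equations
\[
\curl\curl u-k^2u+\nabla p=f,\quad \nabla\cdot u=0\quad\text{in }\Omega,
\]
with $p$ and the tangential part of $u$ vanishing on $\partial\Omega$. Here $\Omega\subset\mathbb R^3$ is a simply connected Lipschitz polyhedron with connected boundary. On a conforming tetrahedral mesh, $u$ is approximated by N\'ed\'elec elements of the first kind of order $r\ge1$ ($r=1$ being the lowest), and $p$ by nodal elements of degree $r$. Thus $A$ is the curl-curl matrix and $M$ is the mass matrix. We write $C$ for the discrete gradient, so that $B^T=MC$ and $L=BC$ is the discrete Laplacian.

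Extending a construction of Estrin and Greif \cite{EG} for $k=0$, Xiang, Zhang and Zou \cite{XZZ} proposed the preconditioner
\begin{equation}\label{eq:P}
\mathcal P^{-1}=\begin{pmatrix}H^{-1}(I-B^TL^{-1}C^T)&CL^{-1}\\ L^{-1}C^T&k^2L^{-1}\end{pmatrix},
\qquad H=A+(\eta-k^2)M,
\end{equation}
where $\eta>k^2$. They compared it with the block diagonal preconditioner $\mathcal M=\mathrm{diag}(H,L/\eta)$, which goes back to Greif and Sch\"otzau \cite{GS}. The mesh enters their analysis through the largest number $\bar\alpha$ such that $u^TAu\ge\bar\alpha\,u^TMu$ on $\ker B$. The eigenvalues of $\mathcal P^{-1}\mathcal K$ lie in
\begin{equation}\label{eq:int}
\Big[\frac{\bar\alpha-k^2}{\bar\alpha+\eta-k^2},\,1\Big],
\end{equation}
and CG is applicable if $k^2<\bar\alpha$. In the experiments of \cite{XZZ}, this threshold and the iteration counts hardly change with the mesh, and few eigenvalues lie far from $1$. The first observation is offered there as a guide for choosing between CG and MINRES.

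For shape-regular meshes it is classical that $\bar\alpha$ is bounded below and that edge elements have no spurious eigenvalues \cite{Hip,Boffi}. We refer to \cite{EGPV} for a recent review of the constants and to \cite{GO} for computable bounds. The absence of spurious eigenvalues is also known for several classes of anisotropic meshes \cite{Nic,BCD,Lom}. Delaunay meshes of evenly spaced points are of neither type. Their triangles are well shaped, but they may contain slivers, that is, tetrahedra with four nearly cocircular vertices \cite{CDEFT}. For the Poisson equation, degenerate elements need not spoil convergence \cite{HKK,DLL}. For mixed eigenvalue problems it is known that good approximation does not exclude spurious modes \cite{BBG,CFR}, but to our knowledge the examples of this use other finite element spaces. We are not aware of an earlier example for unmodified edge elements on Delaunay meshes, or of a sharp bound on the admissible flatness of slivers.

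We shall prove the following results for every fixed order $r$.
\begin{enumerate}[(a)]
\item For meshes with elements $T$ of diameter $O(h)$ and boundedly many elements per ball of radius $h$, we have $\bar\alpha\ge c\min\{1,h^{-5}\min|T|\}$ (Theorem~\ref{th:low}). The critical volume $h^5$ is sharp: moving two points of a Cartesian grid in the unit cube by a distance $\delta\le h^3$ gives, for small $h$, a Delaunay mesh with twelve slivers and with $\bar\alpha$ of order $\delta/h^3$ (Theorem~\ref{th:size}).
\item Given $\zeta_1,\dots,\zeta_J>0$, one can move $2J$ grid points so that the positive discrete eigenvalues converge to the Maxwell eigenvalues together with $\zeta_1,\dots,\zeta_J$. Smooth fields are still interpolated with optimal order (Theorem~\ref{th:main}). If $J$ may grow, however slowly, any closed subset of $[0,\infty)$ can be added.
\item On such meshes the eigenvalues of $\mathcal P^{-1}\mathcal K$ can fill \eqref{eq:int}, and the worst-case iteration counts can tend to infinity for all $k$ and $\eta$ at once. For $k=0$ they can be proportional to $n$, if exponentially small displacements are allowed (Theorems~\ref{th:k0} and \ref{th:k}).
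\end{enumerate}
These meshes are not shape regular, so the results mark the limits of \cite{XZZ} and do not contradict it. The statements on iterations concern worst-case right-hand sides, exact inner solves and exact arithmetic.

The mechanism is easiest to see for $r=1$. A sliver gives a very large mass to one linear combination of its edge values. For a single sliver this combination can be removed by adding a discrete gradient. For four slivers on the lateral faces of a grid cell, however, the four combinations add up to a flux of $\curl u$, which no gradient can change.

The lower bound is proved in Section~\ref{sec:low}. Section~\ref{sec:mesh} constructs the meshes and determines their spectra, and Section~\ref{sec:it} treats the preconditioned iterations. Random perturbations of the grid are considered in the Appendix.

\section{Bounding the constant $\bar\alpha$}\label{sec:low}
Let $V_h\subset H_0(\curl;\Omega)$ and $Q_h\subset H^1_0(\Omega)$ be the edge and nodal element spaces. We denote the $L^2$ norm on a set $D$ by $\|\cdot\|_D$, omit $D$ if it is the whole domain, and put
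\[
[u]=\min_{q\in Q_h}\|u-\nabla q\|,\qquad u\in V_h .
\]
Let $\lambda_1\le\dots\le\lambda_{n-m}$ be the positive eigenvalues of $Au=\lambda Mu$, with eigenvectors $u_j$. We begin by collecting some known facts.

\begin{prop}\label{pr:known}
\begin{enumerate}[(i)]
\item The $\lambda_j$ are the min-max values of $\|\curl u\|^2/[u]^2$ on $V_h/\nabla Q_h$, and $\bar\alpha=\lambda_1$.
\item The matrix $\mathcal P^{-1}\mathcal K$ is self-adjoint in the inner product given by $\mathrm{diag}(H,I)$. Its eigenvalues are $1$, with multiplicity $2m$, and
\[
\mu_j=\frac{\lambda_j-k^2}{\lambda_j+\eta-k^2},
\]
with eigenvectors $(u_j,0)$. The latter are also eigenpairs of $\mathcal M^{-1}\mathcal K$ \cite{XZZ,GS}.
\item Every $u\in H_0(\curl;\Omega)$ can be written as $u=z+\nabla\psi$ with $z\in H_0^1(\Omega)^3$, $\psi\in H_0^1(\Omega)$ and $\|z\|_{H^1}\le c_\Omega\|\curl u\|$ \cite{PZ}.
\item If $u\in V_h$ and $a$ is a vertex of an element $T$, then the line integral $U(x)=\int_a^xu$ is a polynomial of degree at most $r$ on $T$, and \cite{Hip}
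\begin{equation}\label{eq:poin}
u=\nabla U+\kappa,\qquad \kappa(x)=\int_0^1s\,\curl u(a+s(x-a))\times(x-a)\,ds .
\end{equation}
\end{enumerate}
\end{prop}

In this section we assume that
\begin{equation}\label{eq:class}
\begin{gathered}
\text{all elements have diameter at most }2h,\\
\text{and each ball of radius $h$ meets at most $\nu$ elements.}
\end{gathered}
\end{equation}
The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\Omega$, $r$ and $\nu$.

Given $u\in V_h$, we always take $z$ and $\psi$ from Proposition~\ref{pr:known}\,(iii) and extend them by zero. Since $\nabla\psi=u-z\in L^6$, the function $\psi$ is continuous. With the Lagrange interpolant $I_h$ we may therefore define
\[
u^\circ=u-\nabla I_h\psi\in u+\nabla Q_h .
\]
In the next lemma it matters that $|T|$ occurs only to the first power. The proof uses an endpoint form of the bound for edge moments in \cite{ABDG}.

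\begin{lem}\label{le:loc}
Let $\omega_T$ be the ball of radius $5h$ about a vertex $a$ of $T$. Then
\begin{equation}\label{eq:loc}
\|u^\circ-z\|_T^2\lesssim\frac{h^5}{|T|}\,\|\nabla z\|_{\omega_T}^2 .
\end{equation}
\end{lem}

{\bf Proof.}
By scaling we take $h=1$. Let $\bar z$ be the mean of $z$ on $\omega_T$, and let $D\supset T$ be the closed ball of radius $2$ about $a$. Take distinct $x',x''\in D$, let $l$ be the line through them, and let $w$ be a smooth field. We apply Stokes' theorem on the triangle $x'x''y$ and average over $y\in D$. Polar coordinates about $x'$ and $x''$, and cylindrical coordinates about $l$, give
\[
\Big|\int_{x'}^{x''}w\Big|\lesssim\int_D\Big(\frac{|w|}{|x-x'|^2}+\frac{|w|}{|x-x''|^2}\Big)dx+\int_D\frac{|\curl w|}{\dist(x,l)}\,dx .
\]
Let $w$ be a mollification of $z-\bar z$ with radius less than $1$. The first integral on the right is $\lesssim\|w\|_{L^6(D)}\lesssim\|\nabla z\|_{\omega_T}$. For the second, note that any element $T'$, line $l'$ and $s>0$ satisfy
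\[
\int_{T'}\dist(x,l')^{-1}dx\lesssim s+|T'|/s .
\]
We choose $s=|T'|^{1/2}$ and use $|T'|^{1/2}\|\curl u\|_{L^\infty(T')}\lesssim\|\curl u\|_{T'}$, which holds for polynomials by affine invariance. Only boundedly many $T'$ contribute, they lie in $\overline{\omega_T}$, and $\curl u=\curl z$. Hence the second integral is also $\lesssim\|\nabla z\|_{\omega_T}$.

For $x',x''$ in the interior of $T$ we let the mollification radius tend to zero, using $z=u-\nabla\psi$. By continuity, the function
\[
e(x)=U(x)-\psi(x)+\psi(a)-\bar z\cdot(x-a)
\]
then satisfies $\max_T|e|\lesssim\|\nabla z\|_{\omega_T}$. By \eqref{eq:poin} we have $u^\circ-\bar z=\kappa+\nabla I_he$ on $T$. The gradients of the barycentric coordinates are $O(|T|^{-1})$, so $\|\nabla I_he\|_T^2\lesssim|T|^{-1}\max_T|e|^2$. Finally $\|\kappa\|_T+\|z-\bar z\|_T\lesssim\|\nabla z\|_{\omega_T}$ and $|T|\lesssim1$. \qed

\begin{thm}\label{th:low}
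Every mesh satisfying \eqref{eq:class} has $\bar\alpha\gtrsim\min\{1,\,h^{-5}\min_T|T|\}$.
\end{thm}

{\bf Proof.}
The balls $\omega_T$ have bounded overlap. Summing \eqref{eq:loc} we obtain $[u]^2\le\|u^\circ\|^2\lesssim(1+h^5/\min_T|T|)\|\curl u\|^2$. \qed

\section{Perturbed grids and their spectral properties}\label{sec:mesh}
From now on $\Omega=(0,1)^3$ and $h=1/N$ with $N\ge7$. The number $t_0>0$ is a sufficiently small constant depending only on $r$.

\subsection{Construction of the meshes}
Consider the points $h(a+\delta_a)$ with labels $a\in\{0,\dots,N\}^3$, where $|\delta_a|\le2t_0$ and $\delta_a=0$ on the boundary. Our mesh is their Delaunay triangulation. Delaunay cells with more than four vertices are divided by the pulling rule \cite{DRS}: recursively, each face is coned from its vertex with the lexicographically first label.

A \emph{block} is a cube $a+[-1,2]^3\subset(0,N)^3$ with $a\in(4\mathbb Z)^3$. There are $\lfloor(N-3)/4\rfloor^3$ blocks, and they are disjoint. When discussing one block we translate it to $[-1,2]^3$. Put $\mathbf 1=(1,1,1)$ and $\xi=(1,1,-1)$. The block has a \emph{defect of size} $t\in(0,t_0]$ if
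\begin{equation}\label{eq:defect}
\delta_0=t\xi,\qquad\delta_{\mathbf 1}=-t\xi,
\end{equation}
and its other points are not moved. In a \emph{mesh with $J$ defects}, $J$ blocks have defects and no other point is moved.

\begin{lem}\label{le:geo}
The mesh satisfies \eqref{eq:class} with an absolute constant $\nu$, and all angles of its triangles lie between $35^\circ$ and $91^\circ$. The labels of each element belong to one unit cell. Either they are affinely independent, and we call the element regular, or they form a rectangle, and we call it a sliver. The regular elements are uniformly shape regular.

In a mesh with $J$ defects there are exactly $12J$ slivers. Those of a defect of size $t$ have volume $th^3/6$. Their labels form the unit squares with diagonals $[0,d]$ and $[\mathbf 1,\mathbf 1-d]$, where
\begin{equation}\label{eq:d}
d\in\{\pm(0,1,1),\ \pm(1,0,1),\ \pm(1,-1,0)\}.
\end{equation}
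\end{lem}

{\bf Proof.}
We take $h$ as the unit of length and add the remaining points of $\mathbb Z^3$, unmoved. The unit cells outside $(0,N)^3$ are Delaunay cells of the enlarged set. The other Delaunay cells therefore tile $[0,N]^3$ and are those of the original set. If $c$ is the circumcentre of an element and $a$ is one of its labels, comparison with the neighbours $a\pm e_i$ gives
\begin{equation}\label{eq:near}
|c-a|_\infty\le\tfrac12+O(t_0).
\end{equation}
So the labels lie in one unit cell. Four coplanar vertices of a cube form a face or a diagonal rectangle, and three vertices form a triangle with angles between $35.2^\circ$ and $90^\circ$. This proves the first part.

For such a rectangle $R$, with corners $a_1,\dots,a_4$ in cyclic order, let
\[
W_R=\{c:\ |c-a_i|_\infty\le\tfrac12\text{ for all }i\}.
\]
For a square this is the segment between the centres of the two adjacent cells, and for a diagonal rectangle it is the centre of the cell. If $R$ lies in a block in which $\delta_a=t\xi_a$, we set
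\[
D_R(c)=\sum_{i=1}^4(-1)^i\,\xi_{a_i}\cdot(a_i-c).
\]
Since $\sum(-1)^i|a_i-c|^2=0$, the equation $\sum(-1)^i|a_i+t\xi_{a_i}-c|^2=0$ for the circumcentre reads
\begin{equation}\label{eq:centre}
D_R(c)=-\frac t2\sum_{i=1}^4(-1)^i|\xi_{a_i}|^2 .
\end{equation}
For small $t_0$ this leads to two criteria.
\begin{enumerate}[(A)]
\item If $D_R$ has no zero on $W_R$, then $R$ carries no sliver, by \eqref{eq:near} and \eqref{eq:centre}.
\item If $R$ is a square and $D_R$ has strictly opposite signs at the ends of $W_R$, then $R$ carries a sliver. Indeed, \eqref{eq:centre} and equidistance from three of the vertices are three linear equations for $c$. At $t=0$ they have a unique solution. It lies strictly between the ends of $W_R$, where the four corners are the only nearest lattice points. So for small $t_0$ the four vertices span a tetrahedron whose closed circumball contains no other point.
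\end{enumerate}
Now consider \eqref{eq:defect}. A rectangle without a moved corner stays planar and carries no sliver. If $R$ contains both $0$ and $\mathbf 1$, then $D_R=\pm\xi\cdot\mathbf 1\ne0$. If it contains only $0$, then $D_R(c)=\pm\xi\cdot c$, which vanishes at no cell centre. For a square with diagonal $[0,d]$, the values of $\xi\cdot c$ at the ends of $W_R$ are $(\xi\cdot d\pm1)/2$, where $\xi\cdot d\in\{0,\pm2\}$. Thus (B) applies if $\xi\cdot d=0$, which is \eqref{eq:d}, and (A) applies otherwise. The corner $\mathbf 1$ is symmetric. Each sliver has a base of area $1/2$ and height $t$. \qed

\medskip
Four of the twelve squares are the lateral faces of $[0,1]^3$; we call them \emph{inner}. Each of the eight \emph{outer} squares has a corner that belongs to no other of the twelve, namely the one opposite to the moved point. Three corners determine a square. Hence two slivers meet at most in a side of their squares, and the four face neighbours of a sliver $S$ are regular. We write $S^+$ for the union of $S$ and these neighbours.

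\subsection{Edge elements on one defect}\label{sec:one}
In this subsection $h$ is the unit of length. Let $\hat S$ be the tetrahedron with vertices $(0,0,0)$, $(1,0,0)$, $(1,1,1)$, $(0,1,0)$. A sliver $S$ with vertices $v_1,\dots,v_4$ in cyclic order is its image under
\[
F(\hat x)=v_1+\hat x_1(v_2-v_1)+\hat x_2(v_4-v_1)+\hat x_3(v_1-v_2+v_3-v_4).
\]
Here $|\partial_3F|\lesssim t$ and $|\det F'|=t$. For $u\in V_h$ let $\hat u=F'^{\,T}(u\circ F)$. Let $Y$ be the space of polynomials of degree at most $r-1$ with the inner product of $L^2(\hat S)$, and let $\pi_S(u)\in Y$ be the orthogonal projection of $\hat u_3$. We collect the twelve projections in $\boldsymbol\pi(u)\in Y^{12}$, with the inner slivers $S_1,\dots,S_4$ first.

Number the mesh edges $E_1,\dots,E_4$ that correspond to the vertical edges of $[0,1]^3$ counterclockwise, and direct them upwards. For $S_i$ we order the vertices so that $E_i=[v_1,v_4]$ and $E_{i+1}=[v_2,v_3]$, where $E_5=E_1$. Let $\Gamma_i$ consist of the two faces of $S_i$ that contain $[v_1,v_3]$. It is parametrized and oriented by $(\hat x_1,\hat x_2)\in[0,1]^2$. With the normalized Legendre polynomial $\ell$ of degree $r-1$ on $[0,1]$, we define
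\[
\Phi(u)=\sum_{i=1}^4\int_{\Gamma_i}\ell(\hat x_2)\,\curl u\cdot d\mathbf S .
\]
This functional vanishes on gradients. Since the $\Gamma_i$ consist of faces of regular elements,
\begin{equation}\label{eq:flux}
|\Phi(u)|\lesssim\sum_{i=1}^4\|\curl u\|_{S_i^+}.
\end{equation}

\begin{lem}\label{le:sliver}
There is a nonzero vector $\mathbf y=(y,y,y,y,0,\dots,0)\in Y^{12}$, depending only on $r$, such that for all $u\in V_h$ and each sliver $S$,
\begin{align}
\|\pi_S(u)\|&\lesssim\sqrt t\,\|u\|_S,\label{eq:s1}\\
|\Phi(u)-\langle\boldsymbol\pi(u),\mathbf y\rangle|&\lesssim\sqrt t\,\sum_{i=1}^4\|\curl u\|_{S_i},\label{eq:s2}\\
\big|\,\|u\|_S-t^{-1/2}\|\pi_S(u)\|\,\big|&\lesssim\|\curl u\|_S+\sqrt t\,\|u\|_{S^+}.\label{eq:s3}
\end{align}
\end{lem}

{\bf Proof.}
Put $\varrho(\hat u)=\|(\curl\hat u)_1\|_{\hat S}+\|(\curl\hat u)_2\|_{\hat S}$. We have $\hat u_3=u\cdot\partial_3F$ and $(\curl\hat u)_1=\curl u\cdot(\partial_2F\times\partial_3F)$, and similarly for $(\curl\hat u)_2$. This gives \eqref{eq:s1} and
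\begin{equation}\label{eq:rho}
\varrho(\hat u)\lesssim\sqrt t\,\|\curl u\|_S .
\end{equation}
If $\varrho(\hat u)=0$, then $\hat u_3\in Y$ by \eqref{eq:poin} on $\hat S$. As the reference space is finite dimensional, it follows that
\begin{equation}\label{eq:proj}
\|\hat u_3-\pi_S(u)\|_{\hat S}\lesssim\varrho(\hat u).
\end{equation}
If both $\varrho(\hat u)$ and $\pi_S(u)$ vanish, then $\hat u=(w_1,w_2,0)$ does not depend on $\hat x_3$. We call such a field \emph{planar}. Since $w$ is its tangential trace on the face $\hat x_3=0$,
\[
w=w'+P\,(-\hat x_2,\hat x_1),\qquad\deg w'\le r-1,
\]
with $P$ homogeneous of degree $r-1$.

Let $\sigma_i(u)$ be the line integral of $u$ along $E_i$ with weight $\ell$, and set
\[
\phi_i(u)=\int_{\Gamma_i}\ell(\hat x_2)\,\curl u\cdot d\mathbf S-(r+1)\big(\sigma_{i+1}(u)-\sigma_i(u)\big).
\]
The $\sigma_i$ cancel around the cell, so $\Phi=\sum_i\phi_i$. As a functional of $\hat u$, $\phi_i$ depends neither on $t$ nor on $i$.

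We claim that $\phi_i$ vanishes on planar fields. The integral over $[0,1]^2$ of $\ell(\hat x_2)$ times a polynomial of degree at most $r-1$ depends only on the coefficient of $\hat x_2^{r-1}$. The terms of degree $r-1$ in $\partial_1w_2-\partial_2w_1$ are $(r+1)P$, and those in $\partial_1w_2$ are $P+\hat x_1\partial_1P$. Therefore
\[
\iint\ell\,(\partial_1w_2-\partial_2w_1)=(r+1)\iint\ell\,\partial_1w_2=(r+1)(\sigma_{i+1}-\sigma_i),
\]
as claimed. By linear algebra, $\phi_i(u)=\langle\pi_{S_i}(u),y\rangle+O(\varrho(\hat u))$ for a fixed $y\in Y$, and \eqref{eq:s2} follows from \eqref{eq:rho}. We have $y\neq0$ because $\phi_i\ne0$ for $\hat u=\nabla\hat x_3^r$.

Finally, $u=\sum_i\hat u_i\nabla\hat x_i$ on $S$, where $\nabla\hat x_1$ and $\nabla\hat x_2$ are bounded and $|\nabla\hat x_3|=t^{-1}+O(1)$. Hence
\[
\big|\,\|u\|_S-t^{-1/2}\|\hat u_3\|_{\hat S}\,\big|\lesssim\sqrt t\,\|\hat u\|_{\hat S}.
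\]
A planar field with zero tangential traces is zero, and these traces are shared with regular elements. So $\|\hat u\|_{\hat S}\lesssim\|\pi_S(u)\|+\varrho(\hat u)+\|u\|_{S^+}$. Together with \eqref{eq:s1}, \eqref{eq:rho} and \eqref{eq:proj}, this proves \eqref{eq:s3}. \qed

\medskip
By \eqref{eq:s2}, gradients cannot change the component of $\boldsymbol\pi(u)$ along $\mathbf y$. The next lemma shows that they can remove everything else.

\begin{lem}\label{le:gauge}
For each $\mathbf f\in Y^{12}$ orthogonal to $\mathbf y$ there is $q\in Q_h$ with $\boldsymbol\pi(\nabla q)=\mathbf f$, whose nodal values are $O(\|\mathbf f\|)$ and vanish outside the twelve closed slivers.
\end{lem}

{\bf Proof.}
The map from the nodal values in the slivers to $\boldsymbol\pi(\nabla q)=(\partial_3(q\circ F))_S$ does not depend on $t$, and its range is orthogonal to $\mathbf y$. It suffices to show that the range has codimension at most one.

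Given any $\mathbf f=(f_S)\in Y^{12}$, put $q_S=\int_0^{\hat x_3}f_S\,d\hat x_3$. We need a continuous function $q$ on the sides of the twelve squares, of degree at most $r$ on each side, with the following property. On the perimeter of each square, $q-q_S$ is the restriction of a polynomial of degree at most $r$ in $(\hat x_1,\hat x_2)$.

Such restrictions are characterized by having equal coefficients of degree $r$ on opposite sides. Indeed, this is necessary, and it amounts to one condition for $r=1$ and two for $r\ge2$. Among the $4r$ dimensions of perimeter data, the restrictions occupy $3$ for $r=1$, and $\frac12(r+1)(r+2)-\frac12(r-2)(r-3)=4r-2$ for $r\ge2$.

On the vertical sides of the inner squares, the conditions prescribe the four cyclic differences of the leading coefficients of $q$ on $E_1,\dots,E_4$. They can be met if $\mathbf f$ satisfies one linear equation. For $r\ge2$, the conditions on the horizontal sides are then met by adding edge bubbles on the top sides. For an outer square we use the corner that belongs to it alone: we change the value there if $r=1$, and add bubbles on the two sides through it if $r\ge2$. \qed

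\begin{lem}\label{le:test}
There is $u^*\in V_h$, supported in elements whose labels lie in the block, with $\Phi(u^*)=1$ and $\|\curl u^*\|\lesssim1$.
\end{lem}

{\bf Proof.}
Let $\varphi$ be continuous, zero outside $[-1,1]$, linear on $[-1,0]$, and equal to $\int_s^1\ell$ at $s\in[0,1]$. On the unperturbed grid define
\[
w(x)=\max\{1-|x_2|,0\}\,\varphi(x_3)\,e_1\quad\text{for }0<x_1<1,
\]
and $w=0$ elsewhere. This field is polynomial on each cell and tangentially continuous. On each grid square the normal component of $\curl w$ is a polynomial of degree at most $r-1$. Its outward value is $\ell(x_3)$ on the face $x_2=0$ of $[0,1]^3$, and zero on the other three lateral faces.

Let $\Psi$ be the continuous piecewise affine map that sends each vertex to its label, and let $u^*$ be the canonical N\'ed\'elec interpolant of the pull-back $\Psi'^{\,T}(w\circ\Psi)$. On regular elements $\curl u^*$ is bounded. A sliver is mapped onto a grid square. So on a sliver the curl of the pull-back has degree at most $r-1$, and it equals $\curl u^*$ by the commuting diagram property. It is bounded because $\Psi'$ is: the displacements are $O(t)$ and the barycentric gradients are $O(1/t)$. Moreover $\Phi(u^*)=\int_0^1\ell^2=1$. \qed

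\subsection{The size of the small eigenvalues}
We return to the unit cube and consider a mesh with $J$ defects of sizes $t_1,\dots,t_J$. The results of Subsection~\ref{sec:one} are applied to the rescaled field $h^{1/2}u(hx)$. This rescaling preserves $\|\curl u\|$ and divides $\|u\|$ by $h$. Let $\Phi_j$, $\boldsymbol\pi_j$ and $u_j^*$ be the resulting objects for the $j$th defect. Let $\Omega_s$ be the union of the slivers, and put
\[
\tau=\max_jt_j,\qquad
\mathcal E(u)^2=\sum_{j=1}^J\frac{h^2}{t_j}\,\frac{\Phi_j(u)^2}{\|\mathbf y\|^2}.
\]
All constants in this subsection are independent of $J$.

\begin{lem}\label{le:split}
Every $u\in V_h$ satisfies
\begin{equation}\label{eq:a}
\|u\|_{\Omega_s}\ge\mathcal E(u)-O\big(h\|\curl u\|+\sqrt\tau\|u\|\big).
\end{equation}
Moreover there is $\tilde u\in u+\nabla Q_h$ with
\begin{align}
\|\tilde u-z\|_{\Omega\setminus\Omega_s}&\lesssim(h+\sqrt\tau)\|\curl u\|,\label{eq:b}\\
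\|\tilde u\|_{\Omega_s}&\le\mathcal E(u)+O\big(h\|\curl u\|+\sqrt\tau\|\tilde u\|\big).\label{eq:c}
\end{align}
In particular, $[u]\le\|\tilde u\|\lesssim\mathcal E(u)+\|\curl u\|$.
\end{lem}

{\bf Proof.}
Up to the error term in \eqref{eq:a}, the estimates \eqref{eq:s3} and \eqref{eq:s2} identify $\|u\|_{\Omega_s}$ and $\mathcal E(u)$ with the Euclidean norms of the vectors
\[
\big(ht_j^{-1/2}\|\boldsymbol\pi_j(u)\|\big)_j\quad\text{and}\quad
\big(ht_j^{-1/2}\langle\boldsymbol\pi_j(u),\mathbf y\rangle/\|\mathbf y\|\big)_j .
\]
So \eqref{eq:a} follows from the Cauchy--Schwarz inequality, and \eqref{eq:c} holds as soon as every $\boldsymbol\pi_j(\tilde u)$ is parallel to $\mathbf y$. We achieve this with $\tilde u=u^\circ-\sum_j\nabla q_j$, where $q_j$ is given by Lemma~\ref{le:gauge}. By \eqref{eq:s1} and \eqref{eq:loc}, the norm of $\nabla q_j$ on the regular elements is
\[
\lesssim h\|\boldsymbol\pi_j(u^\circ)\|\lesssim\sum_S\sqrt{t_j}\,\|u^\circ\|_S\lesssim\sum_S\big(\sqrt{t_j}\,\|z\|_S+h\|\nabla z\|_{\omega_S}\big),
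\]
where $S$ runs over the slivers of the defect. Also $\|u^\circ-z\|_{\Omega\setminus\Omega_s}\lesssim h\|\nabla z\|$ by \eqref{eq:loc}. Bounded overlap now gives \eqref{eq:b}. The last assertion follows by absorbing the term $\sqrt\tau\|\tilde u\|$. \qed

\begin{thm}\label{th:size}
On a mesh with $J$ defects of sizes $t_1\le\dots\le t_J\le t_0$,
\[
\min\{1,t_j/h^2\}\lesssim\lambda_j\lesssim t_j/h^2\quad(1\le j\le J),\qquad\lambda_{J+1}\gtrsim1 .
\]
In particular, one defect of size $t\le\min\{t_0,h^2\}$ gives $\bar\alpha\asymp t/h^2\asymp h^{-5}\min_T|T|$, so Theorem~\ref{th:low} is sharp.
\end{thm}

{\bf Proof.}
Let $u=\sum_{i\le j}\alpha_iu_i^*$. Then $\Phi_i(u)=\alpha_i$ and $\|\curl u\|\lesssim|\alpha|$. Applying \eqref{eq:s1} and \eqref{eq:s2} to $u-\nabla q$ and minimizing over $q$, we get
\[
|\alpha|^2\lesssim t_j\big(h^{-2}[u]^2+|\alpha|^2\big).
\]
As $t_0$ is small, $[u]^2\gtrsim h^2|\alpha|^2/t_j$. The min-max principle gives the upper bound.

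On the subspace $\Phi_1=\dots=\Phi_{j-1}=0$, Lemma~\ref{le:split} and \eqref{eq:flux} give $[u]^2\lesssim(1+h^2/t_j)\|\curl u\|^2$. If all $\Phi_i(u)$ vanish, then $[u]\lesssim\|\curl u\|$. These inequalities give the lower bounds. \qed

\subsection{Prescribing the spurious eigenvalues}
We now take $t_j$ of order $h^2$. Such defects do not affect the approximation of smooth fields.

\begin{lem}\label{le:interp}
If $\sum_jh^3/t_j\le1$, the canonical interpolant $\Pi_h$ satisfies
\begin{equation}\label{eq:opt}
\|v-\Pi_hv\|_{H(\curl)}\lesssim h^r\|v\|_{C^{r+1}(\overline\Omega)} .
\end{equation}
\end{lem}

{\bf Proof.}
On an element $T$, the N\'ed\'elec and Raviart--Thomas interpolants reproduce polynomials of degree $r-1$ and are intertwined by the curl. Their $L^\infty$ norms are bounded by a multiple of the condition number of the element map, which is $O(h^3/|T|)$. So the squared error on $T$ is $\lesssim h^{2r+6}|T|^{-1}\|v\|^2_{C^{r+1}}$. It remains to note that $\sum_Th^6/|T|\lesssim1+\sum_jh^3/t_j$. \qed

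\medskip
Next we show that distant defects decouple.

\begin{lem}\label{le:gram}
There is $g>0$, depending only on $r$, with the following property. Fix $J$ and let $N\to\infty$. Suppose that all $t_j\to0$ and that the positions of the defects tend to distinct points of $\Omega$. Define $\beta_j\in\curl V_h$ by $(\beta_j,\curl u)=\Phi_j(u)/\sqrt g$ for $u\in V_h$. Then $(\beta_i,\beta_j)\to\delta_{ij}$, and $\beta_j\to0$ weakly in $L^2$.
\end{lem}

{\bf Proof.}
Consider the mesh of $\mathbb R^3$ with unit spacing and a single defect of size $t$. Its combinatorial type is determined by the signs of finitely many polynomials in $t$, so it is constant on $(0,t_0]$ for small $t_0$. For $\Lambda\ge32$, let $g_\Lambda(t)$ be the maximum of $\Phi(u)^2$ over edge element fields with $\|\curl u\|=1$ and support in $[-\Lambda,\Lambda]^3$.

In terms of the degrees of freedom, $\Phi$ and the kernel of the curl do not depend on $t$, and the stiffness matrix is rational in $t$. Hence $g_\Lambda$ is rational. By \eqref{eq:flux} and Lemma~\ref{le:test}, $g_\Lambda(t)\asymp1$ uniformly. So $g_\Lambda(0+)$ exists, and it increases to a limit $g\in(0,\infty)$ as $\Lambda\to\infty$.

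Fix $\Lambda$ and let $x_j$ be the first moved point of the $j$th defect. For large $N$, the mesh within distance $2\Lambda h$ of $x_j$ is a scaled copy of the one just considered. Choose a function $0\le\chi\le1$, logarithmic in $|x-x_j|$, with
\[
\chi=1\ \text{ for }|x-x_j|\le8h,\qquad\chi=0\ \text{ for }|x-x_j|\ge\Lambda h/2,
\]
and $|\nabla\chi|\lesssim(|x-x_j|\log\Lambda)^{-1}$. Let $u\in V_h$ with $\|\curl u\|=1$. Multiply each degree of freedom of $u^\circ$ by the value of $\chi$ at the barycentre of its edge, face or element. The resulting field $u'$ has $\Phi_j(u')=\Phi_j(u)$. Elements $T$ on which $\chi$ is not constant are regular, and on them an inverse estimate gives
\[
\|\curl u'\|_T\le\|\curl u\|_T+O\Big(\frac1{\log\Lambda}\Big\|\frac{u^\circ}{|x-x_j|}\Big\|_T\Big).
\]
By \eqref{eq:loc} and Hardy's inequality for $z$, the norm of $u^\circ/|x-x_j|$ over all these elements is $\lesssim\|\nabla z\|\lesssim1$. Therefore
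\[
|\Phi_j(u)|\le g_\Lambda(t_j)^{1/2}\big(\|\curl u\|_{\{|x-x_j|\le\Lambda h\}}+O(1/\log\Lambda)\big).
\]
The $J$ balls are disjoint for large $N$, and $\Lambda$ is arbitrary. Thus $\sum_j\Phi_j(u)^2\le g+o(1)$ uniformly in $u$, which says that the Gram matrix of the $\beta_j$ has norm at most $1+o(1)$.

On the other hand, the curl of a maximizer for $g_\Lambda(t_j)$ gives a unit vector $\beta\in\curl V_h$, supported within distance $2\Lambda h$ of $x_j$, with $(\beta_j,\beta)=(g_\Lambda(t_j)/g)^{1/2}$. So the diagonal entries of the Gram matrix tend to $1$, and the matrix tends to the identity. Finally, $\beta\to0$ weakly, and $\limsup\|\beta_j-\beta\|$ is arbitrarily small for large $\Lambda$. Hence $\beta_j\to0$ weakly. \qed

\medskip
Let $\Sigma$ denote the sequence of positive Maxwell eigenvalues of the cube, repeated according to multiplicity. Its first term is $2\pi^2$. We put $\gamma=g/\|\mathbf y\|^2$.

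\begin{thm}\label{th:main}
Let $\zeta_1,\dots,\zeta_J>0$. For large $N$ consider meshes with $J$ defects of sizes $t_j=\gamma\zeta_jh^2$, whose positions tend to distinct points of $\Omega$. Then \eqref{eq:opt} holds, and for each $i$ the eigenvalue $\lambda_i$ converges to the $i$th term of the nondecreasing sequence obtained by inserting $\zeta_1,\dots,\zeta_J$ into $\Sigma$.
\end{thm}

{\bf Proof.}
Since $\sum_jh^3/t_j\to0$, Lemma~\ref{le:interp} applies. By the density of test functions, $V_h$ is asymptotically dense in $H_0(\curl;\Omega)$, and $\nabla Q_h$ is asymptotically dense in $\nabla H_0^1(\Omega)$. Let $v^\perp$ denote the component of a field $v$ orthogonal to $\nabla H^1_0(\Omega)$. We first show that
\begin{equation}\label{eq:form}
[u]^2=\|u^\perp\|^2+\mathcal E(u)^2+o(1)
\end{equation}
uniformly for $u\in V_h$ with $\|\curl u\|=1$.

It is enough to prove this along a subsequence of any sequence of such fields, and we may assume $\|u\|=[u]$. By \eqref{eq:flux} and Lemma~\ref{le:split}, the quantities $\mathcal E(u)$, $\|\tilde u\|$ and $\|u\|$ are bounded. By Rellich's theorem we may assume $z\to z_0$ in $L^2$, so that $u^\perp=z^\perp\to z_0^\perp$. Choose $q\in Q_h$ with $\nabla q\to z_0-z_0^\perp$. Since $|\Omega_s|\to0$, \eqref{eq:b} and \eqref{eq:c} give
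\[
[u]^2\le\|\tilde u-\nabla q\|^2\le\|z_0^\perp\|^2+\mathcal E(u)^2+o(1).
\]
Conversely,
\[
\int_{\Omega\setminus\Omega_s}u\cdot z_0^\perp=(u^\perp,z_0^\perp)+o(1)\to\|z_0^\perp\|^2,
\]
so $\|u\|_{\Omega\setminus\Omega_s}\ge\|z_0^\perp\|-o(1)$. With \eqref{eq:a} this proves \eqref{eq:form}.

On the closed subspace $X=\curl H_0(\curl;\Omega)$ of $L^2$, define the self-adjoint operator $G$ by $(G\curl v,\curl v)=\|v^\perp\|^2$. It is compact, and its eigenvalues are the reciprocals of the terms of $\Sigma$. Let $G_h$ be defined on $\curl V_h$ by $(G_h\curl u,\curl u)=[u]^2$, and by zero on the orthogonal complement. Its nonzero eigenvalues are the $1/\lambda_i$.

The orthogonal projections $P_h$ onto $\curl V_h$ tend strongly to the identity of $X$, so $P_hGP_h\to G$ in norm. Our choice of $t_j$ gives $\mathcal E(u)^2=\sum_j\zeta_j^{-1}(\beta_j,\curl u)^2$. Thus \eqref{eq:form} implies
\[
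\Big\|G_h-G-\sum_{j=1}^J\zeta_j^{-1}\beta_j\otimes\beta_j\Big\|\to0 .
\]
Replace $G$ by a finite part of its eigenvector expansion, with an arbitrarily small error in norm. By Lemma~\ref{le:gram}, these finitely many eigenvectors and the $\beta_j$ form an asymptotically orthonormal system. Weyl's perturbation inequality completes the proof. \qed

\begin{coro}\label{co:closed}
Let $Z\subset[0,\infty)$ be closed, and let $J_N$ be nonnegative integers tending to infinity. There are meshes with at most $J_N$ defects which satisfy \eqref{eq:opt} and for which
\[
\min_i|\lambda-\lambda_i|\to\dist(\lambda,\Sigma\cup Z)\qquad\text{for every }\lambda\ge0 .
\]
\end{coro}

{\bf Proof.}
For $s=1,2,\dots$ choose a finite set $Z_s\subset(0,\infty)$ within Hausdorff distance $1/s$ of $Z\cap[0,s]$, empty if that set is empty. Use the meshes of Theorem~\ref{th:main} for $Z_s$, and let $s=s(N)$ tend to infinity sufficiently slowly. \qed

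\section{Consequences for the preconditioned iterations}\label{sec:it}
We measure preconditioned residuals in the inner product of Proposition~\ref{pr:known}\,(ii). Let $\rho_s$ be the relative residual after $s$ steps of MINRES with preconditioner $\mathcal P$ and zero initial guess, maximized over the right-hand side. For a self-adjoint matrix it is known \cite{GG} that
\begin{equation}\label{eq:minmax}
\rho_s=\min_{\deg P\le s,\ P(0)=1}\ \max_{\mu\in\mathrm{spec}(\mathcal P^{-1}\mathcal K)}|P(\mu)| .
\end{equation}
No method that uses the same Krylov spaces, CG included, has a smaller residual. The lower bounds below need only the eigenvectors $(u_j,0)$, so they hold for the preconditioner $\mathcal M$ as well.

\subsection{The static case: $k=0$}
Here $\mathcal P^{-1}\mathcal K$ is positive definite on every mesh. Nevertheless a fixed fraction of $n\asymp N^3$ steps may be needed.

\begin{thm}\label{th:k0}
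Let $k=0$ and $\eta>0$. There is $\epsilon>0$, depending only on $r$ and $\eta$, such that for every $N\ge7$ the mesh with $J=\lfloor(N-3)/4\rfloor^3$ defects of sizes $t_j=\epsilon^{J+1-j}h^2$ has $\rho_{J-1}\ge3/4$.
\end{thm}

{\bf Proof.}
For small $\epsilon$, Theorem~\ref{th:size} gives $\lambda_J\le\eta$ and $\lambda_{j+1}\ge20\lambda_j$ for $j<J$. Hence $\mu_{j+1}\ge10\mu_j$. The Lagrange polynomials $l_j$ for the nodes $\mu_1,\dots,\mu_J$ then satisfy
\[
|l_j(0)|=\prod_{i\ne j}\frac{\mu_i}{|\mu_i-\mu_j|}\le9^{1-j}\prod_{i\ge1}(1-10^{-i})^{-1}\le\frac98\,9^{1-j}.
\]
So any $P$ of degree less than $J$ has $|P(0)|\le\frac{81}{64}\max_j|P(\mu_j)|$. \qed

\subsection{Arbitrary wave numbers}
The next theorem shows that on Delaunay meshes the interval \eqref{eq:int} cannot be replaced by any smaller closed set. It also shows that a small mesh size does not guarantee the solvability of \eqref{eq:K}.

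\begin{thm}\label{th:k}
\begin{enumerate}[(i)]
\item Let $0\le\alpha\le2\pi^2$ and take the meshes of Corollary~\ref{co:closed} for $Z=[\alpha,\infty)$. Then $\bar\alpha\to\alpha$. For all $k\ge0$ and $\eta>k^2$, the spectrum of $\mathcal P^{-1}\mathcal K$ converges in the Hausdorff metric to the interval \eqref{eq:int} with $\alpha$ in place of $\bar\alpha$. For each fixed $s$,
\[
\lim_{N\to\infty}\rho_s=
\begin{cases}
1/T_s\big(1+2(\alpha-k^2)/\eta\big)&\text{if }k^2<\alpha,\\
1&\text{if }k^2\ge\alpha,
\end{cases}
\]
where $T_s$ is the Chebyshev polynomial of degree $s$.
\item Let $k>0$ with $k^2\notin\Sigma$. For every large $N$ there is a mesh with one defect which satisfies \eqref{eq:opt} and for which $\mathcal K$ is singular.
\end{enumerate}
\end{thm}

{\bf Proof.}
(i) We have $\Sigma\subset Z$, and $\lambda\mapsto(\lambda-k^2)/(\lambda+\eta-k^2)$ is continuous and increasing on $[0,\infty]$. So Corollary~\ref{co:closed} gives the limits of $\bar\alpha$ and of the spectrum. The minimizers in \eqref{eq:minmax} are bounded by $1$ on sets that become dense in an interval, hence their coefficients stay bounded. It follows that $\rho_s$ tends to the min-max value for the interval. This value is $1$ if the interval contains $0$, and it is the stated Chebyshev value otherwise.

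(ii) Choose $0<\zeta_-<k^2<\zeta_+$ such that $[\zeta_-,\zeta_+]$ does not meet $\Sigma$, and let $i-1$ terms of $\Sigma$ lie below $k^2$. Place one defect near the centre of the cube. By Theorem~\ref{th:main}, for large $N$ we have $\lambda_i<k^2$ at $t=\gamma\zeta_-h^2$ and $\lambda_i>k^2$ at $t=\gamma\zeta_+h^2$. The combinatorial type of the mesh does not change between these values, so $\lambda_i$ is continuous in $t$ and equals $k^2$ for some $t$. Then $(u_i,0)$ is a null vector of $\mathcal K$. \qed

\medskip
For $\alpha=0$, part (i) gives a single sequence of meshes on which, for every $k$ and $\eta$, no fixed number of steps achieves any fixed reduction of the worst-case residual. This is not caused by singularity, since for all but countably many $k$ every matrix $\mathcal K$ in the sequence is nonsingular.

\appendix
\section{Appendix}
Small random displacements are a common way to make the Delaunay triangulation of a degenerate point set unique. We show here that they produce the same effect as the defects \eqref{eq:defect}.

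\begin{thm}
Let $N\ge7$ and let $\delta_a=t\xi_a$ at the interior grid points, where the $\xi_a$ are independent and uniformly distributed in $[-1,1]^3$. There are $t_0,c_1,c_2>0$, depending only on $r$, such that for $0<t\le t_0$, with probability at least $1-e^{-c_1N^3}$, at least $c_1N^3$ of the eigenvalues $\lambda_j$ lie in $(0,c_2t/h^2]$. In that event $\mathcal P^{-1}\mathcal K$ has at least $c_1N^3$ negative eigenvalues whenever $k^2>c_2t/h^2$.
\end{thm}

{\bf Proof.}
Call the pattern $(\xi_a)$ on the $64$ points of a block \emph{good} if criterion (B) in the proof of Lemma~\ref{le:geo} applies to the twelve squares given by \eqref{eq:d}, and criterion (A) applies to every other face or diagonal rectangle of a cell of the block. This is an open condition.

To find a good pattern, start from $\xi_0=\xi/2$, $\xi_{\mathbf 1}=-\xi/2$ and $\xi_a=0$ otherwise. Add $\epsilon\Theta a$ to each $\xi_a$, where $\Theta$ is the symmetric matrix with zero diagonal and $\Theta_{12}=1$, $\Theta_{13}=2$, $\Theta_{23}=3$. For rectangles containing $0$ or $\mathbf 1$, the criteria hold at $\epsilon=0$, hence for small $\epsilon>0$. For any other rectangle $D_R$ is constant, of modulus $2\epsilon|\Theta_{ij}|$ or $2\epsilon|\Theta_{ij}\pm\Theta_{il}|$ with distinct $i,j,l$. This is not zero.

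Fix a closed ball of good patterns inside $([-1,1]^3)^{64}$. For patterns in this ball and small $t_0$, the slivers with labels in the block are exactly the twelve. In units of $h$, the component of $\partial_3F$ normal to the square is $\pm t$ times the difference of the values of $D_R$ at the ends of $W_R$. So $|\partial_3F|\lesssim t$ and $|\det F'|\asymp t$, uniformly on the ball. Only these properties and $|\delta_a|\lesssim t$ were used for \eqref{eq:s1}, \eqref{eq:s2} and Lemma~\ref{le:test}, and hence for the upper bound in Theorem~\ref{th:size}. Thus $\lambda_J\lesssim t/h^2$ if $J\ge1$ blocks have their patterns in the ball.

These events are independent for different blocks and have the same positive probability, which depends on neither $t$ nor $N$. The number of blocks is of order $N^3$, so Hoeffding's inequality gives the first assertion. The second follows from Proposition~\ref{pr:known}\,(ii). \qed

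\end{document}
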